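# Halfspaces in an Unknown Embedding: The Tradeoff between Mistakes and ERM Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transductive online learning when the concept class is accessible only through an ERM oracle, which returns a concept consistent with a labeled set or reports that there is none. Attias, Hanneke and Ramaswami showed that thresholds on an unknown ordering of $T$ instances can be learned with $O(\log T)$ mistakes and $O(\log T)$ calls. An unknown ordering is an unknown embedding of the instances in the line. We ask what happens in $\mathbb R^d$.

For halfspaces on an unknown point set in general position, with $d$ fixed, we prove that the optimal number of mistakes with $Q$ calls is
$$\Theta\left(\frac{\log^d T}{\log^{d-1}Q}\right)$$
for every $Q$ between a fixed power of $\log T$ and $T$. Thus polylogarithmically many calls give polylogarithmically many mistakes in every dimension. However, $O(\log T)$ mistakes require $T^{\Omega(1)}$ calls already in the plane.

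If general position is dropped, or if halfspaces are replaced by arbitrary maximum classes, then $\Omega(\sqrt T)$ mistakes or calls are necessary. For $k$-intervals on an unknown ordering, we obtain $O(k\log T)$ mistakes with $O(k^2+k\log T)$ ERM calls, or with $O(k^2+T\log T)$ weak consistency calls. The previous bound was $O(T^3 2^{2k})$.

## 1 Introduction

In transductive online learning, a learner is shown $T$ instances and then predicts their labels one at a time, seeing each label after its prediction [BKM97, KK05, HMS23]. If the labels come from a known class of VC dimension $v$, the halving algorithm [Lit88] makes $O(v\log T)$ mistakes.

Following work on online learning with oracles [AAD+23, KS24], Attias, Hanneke and Ramaswami [AHR25] considered a learner that knows only a family to which the class belongs. Everything else must be learned from an oracle, and both mistakes and calls are counted. Their general algorithm reconstructs the class with $O(T^{v+1})$ calls. For thresholds on an unknown ordering, their randomized algorithm needs only $O(\log T)$ ERM calls. Li [Li26] proved that this is optimal and that randomization is necessary. At the other extreme, Wu [Wu26] constructed large classes on which no polynomial number of calls comes close to the halving bound.

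The algorithm for thresholds finds one concept that splits the uncertain instances evenly, so that a mistake settles a constant fraction of the labels. In the plane, a mistake may settle no other label at all. The classical algorithms for halfspaces avoid this difficulty by computing with the coordinates of the instances [MT94], and our learner has no coordinates. This leads to two questions.

- *Can halfspaces in an unknown embedding be learned with polylogarithmically many mistakes and ERM calls?*
- *If so, does a small budget of calls increase the number of mistakes, or is the optimal bound still attainable, as it is on the line?*

To our knowledge, neither question has been considered before. Appendix A discusses related work and the sources of the ideas we use.

### 1.1 Our Contribution

The results are summarized in Table 1.

**Results for halfspaces (Section 3).**

- For points in general position in $\mathbb R^d$, we give a learner that makes $O(\log^d T/\log^{d-1}Q)$ mistakes with $Q$ calls, whenever $(\log T)^{(d+2)^2}\le Q\le T$.
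- We prove a matching lower bound for all randomized learners. With a polylogarithmic budget in this range, the optimal number of mistakes is $\Theta(\log^d T/(\log\log T)^{d-1})$. The dimension multiplies $\log T$ when the embedding is known, and here it becomes the exponent.

**Results for related families (Section 4).**

- On the line with ties allowed, $Q$ calls leave $\Omega(T/Q)$ mistakes. The same holds for maximum classes of VC dimension one.
- For $k$-intervals, we reduce the number of ERM calls exponentially in both $T$ and $k$, with the same mistake bound.

| Family | Oracle | Calls | Mistakes | Reference |
|---|---|---|---|---|
| Thresholds | ERM | $O(\log T)$ | $O(\log T)$ | [AHR25] |
| Halfspaces | Weak consistency | $O(T^{d+2})$ | $O(\log T)$ | [AHR25] |
| Halfspaces, general position | ERM | $\mathrm{polylog}\,T\le Q\le T$ | $\Theta(\log^dT/\log^{d-1}Q)$ | Theorems 3.1, 3.2 |
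| Line with ties; maximum classes | ERM | $Q\le T/128$ | $\Omega(T/Q)$ | Theorem 4.1 |
| $k$-Intervals | Weak consistency | $O(T^32^{2k})$ | $O(k\log T)$ | [AHR25] |
| $k$-Intervals | Weak consistency | $O(k^2+T\log T)$ | $O(k\log T)$ | Theorem 4.2 |
| $k$-Intervals | ERM | $O(k^2+k\log T)$ | $O(k\log T)$ | Theorem 4.2 |

*Table 1. Expected calls and mistakes in the realizable setting. Constants in the halfspace bounds depend on $d$. All other constants are absolute.*

## 2 The Learning Model: Transductive Online Learning with Oracle Access

The domain is $\mathcal X=\{x_1,\dots,x_T\}$, labels are $\pm1$, and logarithms are binary. We take the instances to be distinct, since repeated instances can be predicted from memory.

**Definition 2.1 (Oracles [AHR25, DG24]).** A set $S\subseteq\mathcal X\times\{\pm1\}$ is *realizable* by $\mathcal C\subseteq\{\pm1\}^{\mathcal X}$ if some concept agrees with it. Given $S$, an *ERM oracle* returns such a concept as a full label vector, or reports that none exists. A *weak consistency oracle* reports only whether $S$ is realizable.

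The learner knows a family $\mathcal F$ of classes. Before the game, the adversary fixes a class $\mathcal C\in\mathcal F$, a target $y\in\mathcal C$, and an ERM oracle for $\mathcal C$. The oracle may be any function of the query that satisfies Definition 2.1. In round $t=1,\dots,T$:

1. The learner makes oracle calls and predicts a label for $x_t$, possibly using randomness.
2. The label $y(x_t)$ is revealed.

Let $M(\mathcal F,T,Q)$ be the least worst-case expected number of mistakes among learners whose worst-case expected number of ERM calls is at most $Q$. Here $Q$ is a positive integer. Computation between calls is unrestricted.

**Definition 2.2 (Halfspaces in an Unknown Embedding).** For $\phi:\mathcal X\to\mathbb R^d$, put $a_x=(1,\phi(x))$. The class $\mathcal C_\phi$ consists of the labelings
$$x\mapsto\operatorname{sign}\langle a_x,w\rangle,$$
where $w\in\mathbb R^{d+1}$ is orthogonal to no $a_x$. The vectors $a_x$ are in *general position* if every $d+1$ of them are linearly independent. The family $\mathcal F_d$ consists of all classes $\mathcal C_\phi$ whose vectors are in general position.

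A class in $\mathcal F_1$ consists of the thresholds of a strict ordering and their negations.

## 3 Halfspaces in an Unknown Embedding

**Theorem 3.1 (Upper Bound for Halfspaces with the ERM Oracle).** Fix $d\ge1$. For all sufficiently large $T$ and all $(\log T)^{(d+2)^2}\le Q\le T$,
$$M(\mathcal F_d,T,Q)=O_d\left(\frac{\log^dT}{\log^{d-1}Q}\right).$$

*Proof sketch.* View the instances as hyperplanes in the space of weight vectors. Any $d$ of them meet in a vertex. We show that $O_d(\log T)$ calls determine the position of a vertex relative to all $T$ hyperplanes.

The learner keeps the cone cut out by the examples on which it erred. This cone has polylogarithmically many facets, so its vertices can be listed, and they reveal exactly which hyperplanes meet it. The learner picks a random such hyperplane and repeats inside it, until it reaches a vertex. It runs the halving algorithm on $Q^{\Omega(1)}$ vertices drawn in this way. A counting argument shows that it exhausts such a sample only $O_d((\log T/\log Q)^d)$ times, at a cost of $O_d(\log Q)$ mistakes each. ∎

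The full proof is in Appendix C. The next theorem shows that the bound is tight.

**Theorem 3.2 (Lower Bound for Halfspaces with the ERM Oracle).** Let $d,Q\ge1$ and $T\ge d+3$. Then
$$M(\mathcal F_d,T,Q)\ge\frac18\left\lfloor\frac{\log T}{2}\right\rfloor\binom{\ell+d-1}{d-1},\qquad\text{where }\ \ell=\left\lfloor\frac{\log T}{2\log(64d^2Q)}\right\rfloor.$$

*Proof sketch.* For $d=2$, view the target as a point and the instances as lines. The first instances are nearly vertical lines that force a binary search, which costs $\Omega(\log T)$ mistakes. The others form $\Theta(Q)$ thin, nearly horizontal bundles. One random bundle is a flattened copy of the whole construction, placed where the binary search will end.

A call can examine at most two bundles, so the learner is unlikely to find the special one in time. The game then restarts inside it, and this happens $\Omega(\log T/\log Q)$ times. In dimension $d$, the construction for dimension $d-1$ replaces the binary search. The main difficulty is to keep all the lines in general position without revealing the special bundle. ∎

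The full proof is in Appendix D. Since $\binom{\ell+d-1}{d-1}\ge(\ell+1)^{d-1}/(d-1)!$, we obtain the following.

**Corollary 3.3.** In the range of Theorem 3.1,
$$M(\mathcal F_d,T,Q)=\Theta_d\left(\frac{\log^dT}{\log^{d-1}Q}\right).$$
For fixed $d\ge2$ and every fixed $\varepsilon>0$, a bound of $O(\log T)$ mistakes is attainable with $T^\varepsilon$ calls. It is not attainable with $T^{o(1)}$ calls.

## 4 Ties, Maximum Classes, and Intervals

A class of VC dimension $v$ on $T$ points is *maximum* if it has $\sum_{i\le v}\binom Ti$ concepts. Thresholds, $k$-intervals and Hamming balls, the three special families in [AHR25], are standard examples. One might hope that Theorem 3.1 extends to all maximum classes, or to all embeddings. Both extensions fail.

**Theorem 4.1 (Lower Bound for Ties and for Maximum Classes).** Let $\mathcal F$ be either of the following families:

1. all classes $\mathcal C_\phi$ with $\phi:\mathcal X\to\mathbb R$ not necessarily injective;
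2. all maximum classes of VC dimension one.

Then $M(\mathcal F,T,Q)\ge\frac14\lfloor T/(128Q)\rfloor$.

The proof, in Appendix E, hides a short chain of instances among many uninformative ones.

On the other hand, some embeddings are easier than the worst case. The $k$-intervals of an ordering, together with their negations, are the halfspaces of an embedding on the moment curve in $\mathbb R^{2k}$. For these, the dimension does not enter the exponent.

**Theorem 4.2 (Upper Bounds for $k$-Intervals).** Unions of at most $k$ intervals under an unknown strict ordering can be learned with $O(k\log T)$ mistakes using either of the following:

1. $O(k^2+T\log T)$ expected calls to the weak consistency oracle;
2. $O(k^2+k\log T)$ expected calls to the ERM oracle.

*Proof sketch.* Close the ordering into a cycle. We sort $O(k)$ instances with $O(k^2)$ calls, after which the rest can be inserted by binary search. With the ERM oracle, we instead maintain a partition of the cycle into arcs. A query can use up all but one of the allowed label changes outside a chosen arc, so that the oracle returns a threshold inside it. A weighted majority rule then needs to split only one arc per mistake. ∎

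The full proof is in Appendix F.

## 5 Discussion

We determined the tradeoff for halfspaces of fixed dimension, from polylogarithmic to linear budgets. Three questions remain open.

- *What is the least possible sum of mistakes and calls?* Our results place it between $(\log T)^{d-o(1)}$ and $(\log T)^{O(d^2)}$.
- *Does Theorem 3.2 hold for an oracle that minimizes the error on unrealizable samples?* Our proof covers only the oracles of Definition 2.1.
- *Do $\mathrm{poly}(T,d)$ calls suffice for $\mathrm{poly}(d)\log T$ mistakes on $\mathcal F_d$?* The constants in our upper bound grow rapidly with $d$.

# Appendices

## A Additional Related Work

**Lower bounds with oracles.** Wu [Wu26] allows a stronger oracle than ours, namely weighted error minimization, and any polynomial number of calls. His classes have size at least $2^{\Omega(\log^2T)}$, so their VC dimension is unbounded. His composition attaches a second prediction problem to the target of a first, and he analyzes it by comparison with a reference execution. Our lower bound has the same additive structure. What is new is its realization by all the halfspaces of a point set in general position, in fixed dimension.

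Thresholds with ties appear in the lower bound of [AHR25] for deterministic learners, whereas Theorem 4.1 applies to randomized ones. A regret bound of the form $\Omega(T/Q)$ is known in the agnostic, non-transductive model [AHR26].

**Halfspaces with known coordinates.** Working with the vertices of the dual arrangement goes back to Maass and Turán [MT94]. Ashur and Har-Peled [AH21] obtain $O(\log^dT)$ separation queries by recursion on the dimension. There the coordinates are known, and the extra logarithms pay for a fast running time. In our model they are unavoidable even with unlimited computation.

**Techniques.** Recursing into a random hyperplane is familiar from linear programming [Sei91], and voting over random shattered sets from active learning [Han12]. The description of a vertex by the $2^d$ concepts around it underlies the compression scheme of [FW95]. The loop in Lemma C.1, which alternates sampling and inference, follows the pattern of [KLMZ17]. Hiding a local change in a point configuration is in the spirit of [ES95]. Appendix F uses the random pair split of [AHR25] and a variant of weighted majority [LW94].

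## B Preliminaries

We use the following standard facts. For the first two, see [Sch86].

**Gordan's theorem.** For vectors $u_1,\dots,u_n$, there is a $w$ with $\langle u_i,w\rangle>0$ for all $i$ if and only if $0\notin\operatorname{conv}\{u_1,\dots,u_n\}$.

**Pointed cones.** A polyhedral cone in $\mathbb R^{d+1}$ that contains no line is generated by its extreme rays. Each extreme ray satisfies $d$ linearly independent defining constraints with equality.

**The $\varepsilon$-net theorem [BEHW89].** Fix a class of VC dimension at most $v$, a concept $c$, and a distribution on the domain. With probability at least $1/2$, an i.i.d. sample of size $O((v/\varepsilon)\log(2/\varepsilon))$ has the property that every concept agreeing with $c$ on it differs from $c$ on a set of measure at most $\varepsilon$. For halfspaces in $\mathbb R^d$ we may take $v=d+1$.

Any vectors $a_x\in\mathbb R^{d+1}$ in general position define a class by the formula in Definition 2.2. If the all-positive labeling belongs to this class, then the class is in $\mathcal F_d$: a linear change of coordinates and positive rescalings make all first coordinates equal to one.

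**Lemma B.1 (Determinants Determine the Class).** For vectors in general position, the signs of their $(d+1)\times(d+1)$ determinants determine which labeled sets are realizable.

*Proof.* By Gordan's theorem, $S$ is unrealizable exactly when $0$ is a convex combination of the vectors $b\,a_x$ with $(x,b)\in S$. By Carathéodory's theorem and general position, we may take the combination to have exactly $d+2$ terms. The linear dependence among $d+2$ of the vectors is unique up to scaling, and Cramer's rule gives the signs of its coefficients. ∎

Both lower bounds draw the class, target and oracle at random before the game. A *reference run* uses the same labels and learner's coins as the real run, but answers calls by a different rule.

**Lemma B.2 (Reference Runs).** Suppose that for every learner that always makes at most $8Q$ calls:

1. with probability at least $7/8$, all answers in the reference run agree with the real oracle;
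2. with probability at least $1/2$, the reference run has at least $m$ mistakes.

Then $M(\mathcal F,T,Q)\ge m/4$.

*Proof.* Take a learner with at most $Q$ expected calls. Stop its calls after the first $8Q$, and define its behavior arbitrarily wherever it is unspecified. By Markov's inequality, this changes the real run with probability at most $1/8$. The original learner therefore makes at least $m$ mistakes with probability at least $1/2-1/8-1/8=1/4$. Averaging gives a fixed class, target and oracle with the claimed expectation. ∎

## C Halfspaces: The Upper Bound

### C.1 Computing a Vertex

Let $A\subseteq\mathcal X$ have size $d$. The vectors orthogonal to $\{a_x:x\in A\}$ form a line. For a nonzero $v_A$ on this line, put
$$\sigma_A(x)=\operatorname{sign}\langle a_x,v_A\rangle.$$
This sign vector is defined up to negation, and it vanishes exactly on $A$. Every way of replacing its zeros by signs gives a concept, obtained by perturbing $v_A$.

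**Lemma C.1 (Computing a Vertex).** There is a randomized procedure that always returns $\sigma_A$, up to negation, and makes $2^{O(d)}\log T$ ERM calls in expectation.

*Proof.* Fix $z\notin A$ and orient $v_A$ so that $\sigma_A(z)=1$. We first prove:

> $(*)$ For each $\beta\in\{\pm1\}^A$, let $c_\beta$ be a concept with $c_\beta|_A=\beta$ and $c_\beta(z)=1$. If all the $c_\beta$ give $x$ the same label, then that label is $\sigma_A(x)$.

Let $w_\beta$ represent $c_\beta$. The vectors $(\langle a_u,w_\beta\rangle)_{u\in A}$ lie one in each open orthant of $\mathbb R^d$. No linear functional is positive on all of them, so some convex combination of them is zero. The same combination of the $w_\beta$ is a multiple of $v_A$. It is a positive multiple, because its inner product with $a_z$ is positive. This proves $(*)$.

It follows that, for $x\notin A$, we have $\sigma_A(x)=1$ exactly when all the sets $\beta\cup\{(z,1),(x,1)\}$ are realizable. So one entry of $\sigma_A$ costs $2^d$ calls.

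Start with $U=\mathcal X\setminus(A\cup\{z\})$, and repeat the following until $U$ is empty.

1. Draw a uniform sample $R$ from $U$, of the size given by the $\varepsilon$-net theorem for $\varepsilon=2^{-d-1}$. Compute $\sigma_A$ on $R$.
2. For each $\beta$, obtain a concept $c_\beta$ that agrees with $\beta$ on $A$ and with $\sigma_A$ on $R\cup\{z\}$.
3. Record the label of every instance of $U$ on which all the $c_\beta$ agree, and remove it from $U$.

The recorded labels are correct by $(*)$. On $U$, the vector $\sigma_A$ agrees with a concept. Hence, with probability at least $1/2$, every $c_\beta$ differs from $\sigma_A$ on at most $2^{-d-1}|U|$ instances of $U$. In that case $U$ shrinks by at least half. There are $O(\log T)$ iterations in expectation, each with $2^{O(d)}$ calls. ∎

### C.2 Sampling a Vertex

Let $H$ be a set of at least $d+1$ instances whose labels have been revealed. Define
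$$P_H=\{w:\ y(x)\langle a_x,w\rangle\ge0\ \text{ for all }x\in H\}.$$
This cone contains the target's weight vector, and by general position it contains no line. Call $A\subseteq\mathcal X$ *feasible* if the cone
$$P_{H,A}=\{w\in P_H:\ \langle a_x,w\rangle=0\ \text{ for all }x\in A\}$$
contains a nonzero vector. A feasible set has size at most $d$.

Let $\mathcal T_H$ be the tree of sequences of distinct instances that form feasible sets, rooted at the empty sequence. Let $\mu_H$ be the distribution of the leaf reached from the root by repeatedly moving to a uniformly random child.

**Lemma C.2 (Sampling a Vertex).** Every leaf of $\mathcal T_H$ has depth $d$. With at most $(d+1)|H|^d$ applications of Lemma C.1, one can draw a leaf $A$ from $\mu_H$ and compute $\sigma_A$, oriented so that $v_A\in P_H$.

*Proof.* Let $A$ be feasible. Every extreme ray of $P_{H,A}$ is spanned by some $\pm v_{A'}$ with
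$$A\subseteq A'\subseteq A\cup H,\qquad |A'|=d.$$
Such an $A'$ is feasible, which proves the first claim.

Compute $\pm\sigma_{A'}$ for all the at most $|H|^d$ candidate sets $A'$. Keep the sign vectors $\sigma$ with $y(x)\sigma(x)\ge0$ on $H$. The corresponding vectors generate $P_{H,A}$, and no nontrivial nonnegative combination of them is zero. Hence, for $x\notin A$, the set $A\cup\{x\}$ is infeasible exactly when all the kept sign vectors have the same nonzero entry at $x$.

This lists the children of a node. At depth $d$, the same computation gives the oriented sign vector. ∎

If $H\subseteq H'$, then $\mathcal T_{H'}\subseteq\mathcal T_H$. A leaf $A$ of $\mathcal T_H$ remains in $\mathcal T_{H'}$ exactly when $y(x)\sigma_A(x)\ge0$ for all $x\in H'$.

The distribution $\mu_H$ can be far from uniform, so removing most of its mass need not remove most of the leaves. The next lemma replaces the usual halving argument.

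**Lemma C.3 (Shrinking Trees).** Let $\lambda\ge2$ and $G=1+\lfloor\log_\lambda T\rfloor$. Let $\mathcal T_0\supseteq\mathcal T_1\supseteq\cdots$ be a finite sequence of rooted trees, possibly empty. Suppose that all leaves have depth $d$ and every node has at most $T$ children.

Call step $e$ *large* if $\mathcal T_e$ is nonempty and a random descent in it ends in $\mathcal T_{e+1}$ with probability less than $(2\lambda)^{-d}$. Then there are at most $(2G)^d$ large steps.

*Proof.* We use induction on $d$. For $d=0$, a large step deletes the only node, which can happen once.

For $d\ge1$, let $n_e$ be the number of children of the root of $\mathcal T_e$. Group the large steps by the value of $\lfloor\log_\lambda n_e\rfloor$. There are at most $G$ groups. Fix a group, and let $Z$ be the set of children of the root just before its last step.

At every step $e$ of the group, all of $Z$ is present and $|Z|>n_e/\lambda$. The survival probability of a descent from the root is the average of the survival probabilities from its children. The average over $Z$ is therefore less than
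$$\lambda(2\lambda)^{-d}=\tfrac12(2\lambda)^{-(d-1)}.$$
By Markov's inequality, the step is large for at least half of the subtrees rooted in $Z$. By induction, each of these subtrees has at most $(2G)^{d-1}$ large steps. Double counting bounds the size of the group by $2(2G)^{d-1}$. ∎

### C.3 Proof of Theorem 3.1

Put
$$\lambda=\left\lceil Q^{1/(d+2)^2}\right\rceil,\qquad N=(2\lambda)^{d+3},\qquad m=\lfloor\log N\rfloor+d+1.$$
For large $T$ we have $\max\{d+3,\log T\}\le\lambda\le T$, and hence $m\le2\lambda^2$.

**The learner.** Predict arbitrarily in the first $d+1$ rounds, and let $H$ consist of those instances. Then proceed in epochs.

1. Draw $N$ independent leaves from $\mu_H$. For each sampled leaf $A$, create $2^d$ experts, one for each way of replacing the zeros of $\sigma_A$ by signs. Set $J=\emptyset$.
2. Predict by a majority vote of the remaining experts. After a mistake on $x$, add $x$ to $J$ and delete the experts that are wrong on $x$. After a correct prediction, change nothing.
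3. When no expert remains, replace $H$ by $H\cup J$ and start a new epoch.

The learner stores its results, so it computes each $\sigma_A$ at most once.

**Mistakes.** Each mistake deletes at least half of the remaining experts, so an epoch has at most $m$ mistakes.

Suppose an epoch is completed, and let $A$ be one of its sampled leaves. One of the experts of $A$ agrees with $y$ on $A$. This expert was deleted at some $x\in J\setminus A$, where $y(x)\sigma_A(x)=-1$. Thus no sampled leaf belongs to $\mathcal T_{H\cup J}$.

Condition on the history before the epoch. Consider any fixed set $J$ for which the leaves of $\mathcal T_{H\cup J}$ have $\mu_H$-measure at least $(2\lambda)^{-d}$. The sample misses all these leaves with probability at most
$$\exp\left(-N(2\lambda)^{-d}\right)=e^{-8\lambda^3}.$$
There are at most $T^m\le2^{2\lambda^3}$ nonempty sets $J$ of size at most $m$. So the probability that the epoch is completed without being a large step is at most $2^{-6\lambda^3}\le T^{-d-2}$.

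There are at most $T$ epochs. Except on an event of probability at most $T^{-d-1}$, every completed epoch is therefore a large step. By Lemma C.3, the number of epochs is then at most $E=(2G)^d+1$. Both $|H|$ and the number of mistakes are at most
$$M_0=d+1+mE=O_d\left(\frac{\log^dT}{\log^{d-1}\lambda}\right).$$
The exceptional event adds at most one to the expected number of mistakes. Since $\log\lambda=\Theta_d(\log Q)$, this is the claimed bound.

**Calls.** Outside the exceptional event, the learner computes at most $EN(d+1)M_0^d$ vertices. It never computes more than $T^d$, so that event again adds at most one to the expectation.

Since $\log T\le\lambda$, both $E$ and $M_0$ are $O_d(\lambda^d)$. By Lemma C.1, the expected number of calls is
$$O_d\left(\lambda^d\cdot\lambda^{d+3}\cdot\lambda^{d^2}\cdot\lambda\right)=O_d\left(\lambda^{(d+2)^2-2d}\right).$$
This is at most $Q$ for large $T$. ∎

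## D Halfspaces: The Lower Bound

We first show how to change the inside of a small cluster of instances while preserving most of the oracle's answers. We then build the hard sequence from such changes. Queries that give one instance both labels are never realizable, and we ignore them.

### D.1 Clusters and Refinements

A labeled set *splits* $B\subseteq\mathcal X$ if it contains both a positive and a negative example from $B$.

Let the vectors $a_x$ be in general position. A nonempty set $B$ with $|\mathcal X\setminus B|\ge d$ is a *cluster* if, for all distinct $z_1,\dots,z_d\notin B$, the sign of $\det(a_x,a_{z_1},\dots,a_{z_d})$ is the same for every $x\in B$.

**Lemma D.1 (An Unsplit Cluster Acts as One Point).** Let $B$ be a cluster and let $z\in B$. Suppose that $S$ has examples in $B$, all with label $b$. Let $S'$ be obtained by replacing them with the single example $(z,b)$. Then $S$ is realizable if and only if $S'$ is.

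*Proof.* Consider the configuration on $(\mathcal X\setminus B)\cup\{z\}$. Replacing $a_z$ by any convex combination $g$ of the vectors of $B$ preserves its determinant signs. By Lemma B.1, this does not affect whether $S'$ is realizable.

If $S$ is realizable, take $g=a_x$ for one of its examples $x\in B$. This shows that $S'$ is realizable. If $S$ is unrealizable, take the convex dependence given by Gordan's theorem, and merge its terms from $B$ into a nonnegative multiple of $bg$. This shows that $S'$ is unrealizable. ∎

Fix auxiliary vectors $g_x\in\mathbb R^{d+1}$ for $x\in\mathcal X$. A *layout* is a partition of $\mathcal X$ into at least $d+1$ *blocks*, together with a *base vector* $f_B\in\mathbb R^{d+1}$ for each block. We require the coordinates of all auxiliary and base vectors to be algebraically independent over $\mathbb Q$. A new base vector with this property can be found in every nonempty open set.

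A layout defines the configuration
$$a_x=f_B+\eta g_x\qquad(x\in B),$$
where $\eta>0$ is sufficiently small.

Let $D$ be a tuple of $d+1$ distinct instances. In each block $B$ that meets $D$, let $x'$ be the first member of $D$, and subtract its column from the columns of the other members. This gives
$$\det(a_x)_{x\in D}=\eta^{e}\left(\Delta_D+O(\eta)\right)$$
for some integer $e\ge0$. Here $\Delta_D$ is the determinant with column $f_B$ in place of $x'$ and column $g_x-g_{x'}$ in place of every other $x\in B$.

By algebraic independence, $\Delta_D\ne0$. So for small $\eta$ the configuration is in general position, and its class does not depend on $\eta$. If $D$ has just one member in $B$, then $\Delta_D$ does not depend on which member of $B$ it is. Hence every block is a cluster.

A *refinement* partitions one block $B$ into new blocks. Each new base vector must have the property that substituting it for $f_B$ preserves the sign of every $\Delta_D$. This holds whenever a positive multiple of the new vector is close enough to $f_B$. Consequently:

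> $(\dagger)$ A refinement of $B$ preserves the sign of every determinant that involves at most one instance of $B$.

**Lemma D.2 (Oracles for a Sequence of Refinements).** Let $L_1,\dots,L_K$ be layouts, each a refinement of the preceding one, with classes $\mathcal C_1,\dots,\mathcal C_K$. There are ERM oracles $\mathcal O_s$ for $\mathcal C_s$ with the following properties.

1. The oracle $\mathcal O_s$ depends only on $L_1,\dots,L_s$.
2. If $\mathcal O_K(S)\ne\mathcal O_s(S)$, then $S$ splits at most $d$ blocks of $L_s$, and one of the blocks it splits is refined later.

*Proof.* Call a concept consistent with $S$ *tidy* if it is constant on every block that $S$ does not split. Every realizable $S$ has a tidy concept. To see this, treat the unsplit blocks in turn. If a block has no example, add one while preserving realizability. Then use Lemma D.1 to extend its label to the whole block.

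On realizable queries, let $\mathcal O_1$ return the lexicographically first tidy concept. Suppose that $L_{s+1}$ refines $B$. If $S$ splits $B$, define $\mathcal O_{s+1}(S)$ by the same rule in $L_{s+1}$. Otherwise, put $\mathcal O_{s+1}(S)=\mathcal O_s(S)$.

We check that the latter answer is legal. By $(\dagger)$, the set $B$ is a cluster both before and after the refinement. By $(\dagger)$ and Lemmas B.1 and D.1, a labeled set that does not split $B$ is realizable in $\mathcal C_s$ if and only if it is realizable in $\mathcal C_{s+1}$. This applies to $S$. It also applies to the full labeling returned by $\mathcal O_s$, which is tidy by induction and hence constant on $B$. So the answer remains legal and tidy.

Property 1 is immediate. For property 2, every block refined after $L_s$ is contained in a block of $L_s$ that is refined later. If $S$ splits none of those blocks of $L_s$, its answer never changes.

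Finally, suppose that $S$ splits $d+1$ blocks of $L_s$. Order these blocks. All determinants that take one instance from each have the same nonzero sign, and by $(\dagger)$ this remains true in every later layout. If some $w$ realized $S$ in any of these layouts, the convex hull of each block would contain a vector orthogonal to $w$. By multilinearity, these $d+1$ vectors would have a nonzero determinant, which is impossible. So both oracles report that $S$ is unrealizable. ∎

### D.2 The Construction

Let $q=64dQ$ and $r=\lfloor\frac12\log T\rfloor$, and take $\ell$ as in Theorem 3.2. Define
$$n(j,0)=2^r-1,\qquad n(j,h)=2^r-1+q\sum_{i=2}^{j}n(i,h-1).$$
Induction gives $n(j,h)\le2^r(jq)^h$, so $n(d,\ell)\le T$. Put
$$\rho=\frac1{4\max\{2^r,\,q+1\}}.$$

Identify $f\in\mathbb R^{d+1}$ with the affine function $u\mapsto\langle f,(1,u)\rangle$ on $\mathbb R^d$. The construction maintains a system of affine coordinates $p_1,\dots,p_d$ on $\mathbb R^d$, initially the standard one. Its unit box
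$$\Omega=\{u:\ 0\le p_i(u)\le1\text{ for all }i\}$$
will contain the target. To *assign* a function to a block means to choose a base vector that differs from the function by less than $\rho$ on the current box. We keep algebraic independence, and we make the perturbation as small as needed below.

The following procedure acts on an interval $I$ of $n(j,h)$ rounds.

**Build$(I,j,h)$.**

1. *Partition.* The first $2^r-1$ instances of $I$ are singleton blocks and form its *search segment*. Assign to them the functions $p_1-\theta$, in the order
$$\theta=\tfrac12;\quad\tfrac14,\tfrac34;\quad\tfrac18,\tfrac38,\tfrac58,\tfrac78;\quad\dots$$
If $h\ge1$, divide the rest of $I$ into consecutive groups $i=2,\dots,j$. Group $i$ consists of $q$ consecutive blocks of length $n(i,h-1)$. Assign $p_i-b/(q+1)$ to its $b$-th block.

2. *Search.* Draw $r$ fair bits. They specify a dyadic subinterval of $[0,1]$ of length $2^{-r}$, with midpoint $\xi$. Shift and rescale $p_1$ so that the new box is the part of $\Omega$ where $|p_1-\xi|\le\rho$.

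3. *Recurse.* If $h\ge1$, do the following for $i=2,\dots,j$ in order. Choose a uniformly random block $B$ of group $i$, and let $f=f_B$. For a sufficiently small $\varepsilon\in(0,\rho]$, replace the first $i$ coordinates by
$$p_i'=f/\varepsilon,\qquad p_t'=f/\varepsilon+2p_t-1\quad(t<i).$$
Then run Build$(B,i,h-1)$.

Run Build with $j=d$ and $h=\ell$ on the first $n(d,\ell)$ rounds. From the start, the remaining rounds are singleton blocks, assigned the constant function $1$. All nonrandom choices are made by a fixed rule that depends only on earlier choices.

Call each invocation of Build a *stage*, and number the stages in the order in which they start. Let $L_s$ be the layout just after step 1 of stage $s$. The number of stages satisfies $K(j,0)=1$ and $K(j,h)=1+\sum_{i=2}^jK(i,h-1)$. Hence the total is
$$K=\binom{\ell+d-1}{d-1}.$$

**Lemma D.3 (The Construction Is Valid).** Each $L_{s+1}$ can be made a refinement of $L_s$. The procedure Build$(I,j,h)$ only shrinks $\Omega$, and it changes only $p_1,\dots,p_j$. After step 2, the base functions of the search segment have constant nonzero signs on $\Omega$. After a change of coordinates in step 3, so do the base functions of the unchosen blocks of that group.

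*Proof.* In step 2, every threshold $\theta$ is at distance at least $2^{-r-1}\ge2\rho$ from $\xi$. This gives the claim for the search segment.

Consider step 3 for group $i$, and suppose that its $b$-th block is chosen. By induction, the operations since step 1 have shrunk the box and left $p_i$ unchanged. Thus $f$ is still within $\rho$ of $p_i-b/(q+1)$ on $\Omega$. In particular, $f<0$ on the face $p_i=0$, and $f>\varepsilon$ on the face $p_i=1$. So $f$ is strictly increasing in $p_i$, and the new functions form a coordinate system.

On the new box we have $0\le f\le\varepsilon$. We also have $2p_t-1=p_t'-p_i'\in[-1,1]$ for $t<i$. Hence $p_t\in[0,1]$ for every $t\ne i$, and the values of $f$ on the two faces force $p_i\in[0,1]$. The new box is therefore contained in the old one.

On the new box, $|p_i-b/(q+1)|\le2\rho$. The base function of every other block in the group thus has absolute value at least $1/(q+1)-3\rho>0$.

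Finally, the recursive call assigns functions $p_t'-\theta$ with $t\le i$ and $\theta\in[0,1]$. As $\varepsilon\to0$, we have $\varepsilon(p_t'-\theta)\to f$. So a small enough $\varepsilon$, followed by small enough perturbations, gives a refinement. ∎

At the end, every base function has a constant nonzero sign on $\Omega$. These signs define the target $y$. It belongs to $\mathcal C_K$, since for small $\eta$ it is represented by $(1,u)$ for any $u\in\Omega$. The real oracle is $\mathcal O_K$.

All base functions of $L_1$ are positive at $(1,\dots,1)$, so the all-positive labeling is in $\mathcal C_1$. This labeling splits no block, so Lemma D.2 puts it in $\mathcal C_K$. Hence $\mathcal C_K\in\mathcal F_d$.

### D.3 Proof of Theorem 3.2

The search segments occur in the order of their stages. Let window $s$ consist of the rounds after search segment $s-1$, up to the end of search segment $s$. The first window starts at round 1, and the last is extended to round $T$. In the reference run, answer calls made in window $s$ using $\mathcal O_s$.

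By Lemma D.3, all labels before search segment $s$ are determined by the choices made before step 2 of stage $s$. The same is true of $\mathcal O_1,\dots,\mathcal O_s$. The labels within the segment are determined by its $r$ bits.

**The answers rarely differ.** Condition on all choices through step 2 of stage $s$, and on the learner's coins. This fixes any query $S$ made in window $s$. A given block of $L_s$ is refined later only if it is the future random choice in its group, which has probability at most $1/q$. By Lemma D.2,
$$\Pr[\mathcal O_K(S)\ne\mathcal O_s(S)]\le d/q.$$
Over at most $8Q$ calls, some answer differs with probability at most $8Qd/q=1/8$.

**The reference run makes many mistakes.** In a search segment, consider the thresholds with denominator $2^i$. The first $i-1$ bits determine the labels of all but one of them. They also determine which one is the exception, and its label is given by the $i$-th bit. That bit is independent of everything the learner has seen before this round.

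There are $rK$ such rounds, and in each the conditional probability of a mistake is $1/2$. The number of mistakes in these rounds is therefore binomial with parameters $rK$ and $1/2$. It is at least $rK/2$ with probability at least $1/2$.

Lemma B.2 now gives $M(\mathcal F_d,T,Q)\ge rK/8$. ∎

## E Ties and Maximum Classes

**Proof of Theorem 4.1.** Let $q=128Q$. Declare each instance *special* independently with probability $1/q$. For $0\le j\le T$, let $c_j$ be positive exactly on the special instances among $x_1,\dots,x_j$. The target is $c_T$.

For the first family, put $\phi(x_t)=T+1-t$ if $x_t$ is special, and $\phi(x_t)=0$ otherwise. The class consists of the concepts $\pm c_j$. The oracle returns the first consistent concept in the list $c_0,-c_0,c_1,-c_1,\dots$.

For the second family, take the concepts $c_j$ together with, for each nonspecial $x$, the concept that is positive only at $x$. There are $T+1$ distinct concepts and no pair of instances is shattered, so the class is maximum. The oracle returns the first consistent $c_j$ if there is one, and otherwise a consistent singleton if there is one.

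In round $t$ of the reference run, answer as though none of $x_t,\dots,x_T$ were special. For a query $S$, consider its earliest positive example and its earliest negative example among these instances, when they exist. We claim that the real and reference answers agree if neither example is special.

Under this assumption, if some $c_j$ with $j\ge t$ is consistent with $S$, then $S$ has no positive example among $x_t,\dots,x_T$. Hence $c_{t-1}$ is also consistent, and the oracle prefers it. The same argument applies to $-c_j$. A singleton is returned only when its instance is the sole positive example of $S$. By assumption, that singleton is available to both oracles or to neither. This proves the claim.

The reference history is independent of which of $x_t,\dots,x_T$ are special. So each answer differs with probability at most $2/q$, and some answer differs with probability at most $16Q/q=1/8$.

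For the same reason, each round has conditional mistake probability at least $1/q$. The number of mistakes dominates a binomial variable with parameters $T$ and $1/q$, which is at least $\lfloor T/q\rfloor$ with probability at least $1/2$. Apply Lemma B.2. ∎

## F Intervals

We prove Theorem 4.2. We may assume that $T\ge6k$, since otherwise any predictions make $O(k)$ mistakes.

Join the two ends of the unknown ordering to form a cycle. The $k$-intervals and their negations are exactly the labelings with at most $2k$ label changes around this cycle. We work with this larger class. A call to either of its oracles is simulated by two original calls, one on the query and one on its negation.

A labeled set is realizable exactly when it has at most $2k$ changes in its induced cyclic order. The minimal unrealizable sets are therefore the alternating sets of size $2k+2$. We use the following test.

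> **Arc test.** If $2k+1$ labeled instances have $2k$ changes, then exactly one adjacent pair has equal labels. Adding a new instance $z$ with the opposite label makes the set unrealizable if and only if $z$ lies between that pair.

### F.1 The Weak Consistency Oracle

**Lemma F.1 (Sorting).** For $4k+2\le n\le T$, the cyclic order of any $n$ instances can be found, up to reversal, with $O(k^2+n\log n)$ expected weak consistency calls.

*Proof.* Label $4k+2$ of the instances at random. The number of changes along their linear order is binomial with parameters $4k+1$ and $1/2$. So the labeling is unrealizable with probability $1/2$. Repeat until this happens. Then try deleting each example in turn, keeping the set unrealizable. This gives an alternating set $A$ of size $2k+2$ with $O(k)$ expected calls.

Add one more instance $z$, and put $Z=A\cup\{z\}$. For each $a\in A$, query the set in which $z$ replaces $a$ and takes its label. By the arc test, this set is unrealizable exactly when $a$ is a neighbor of $z$ in $Z$. In that case the query is an alternating labeling of $Z\setminus\{a\}$, so we can repeat with $a$ in the role of $z$. Walking around the cycle sorts $Z$ with $O(k^2)$ calls.

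Now insert the other instances one at a time. Consider an arc between two members of $Z$ that leaves at least $2k-1$ further members outside. One arc test decides whether a new instance lies in this arc.

While $|Z|<4k$, test the gaps individually, at a total cost of $O(k^2)$. Afterwards, every arc containing at most half of the gaps can be tested. Binary search then inserts each instance with $O(\log n)$ calls. ∎

For part 1 of Theorem 4.2, sort all $T$ instances and run the halving algorithm. The class has at most $2(T+1)^{2k}$ concepts, so there are $O(k\log T)$ mistakes.

### F.2 The ERM Oracle

An *arc partition* is a partition of $\mathcal X$ into nonempty arcs of the cycle, together with the cyclic order of the arcs. The order within each arc need not be known.

**Lemma F.2 (An Initial Partition).** An arc partition with $2k+1$ parts can be found with $O(k^2)$ expected ERM calls.

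*Proof.* Use Lemma F.1 to sort $6k$ instances $z_1,\dots,z_{6k}$, with indices read cyclically. Divide the $2(k-1)$ instances $z_{2k+3},z_{2k+5},\dots,z_{6k-3}$ into two sets $R_1,R_2$ of size $k-1$.

For $j\le2k$ and $i\in\{1,2\}$, label $\{z_j,z_{j+1}\}\cup R_i$ positively and the other sorted instances negatively. This query has exactly $k$ positive runs, so the returned concept has one positive arc around each run.

The arc around $z_t\in R_i$ lies strictly between $z_{t-1}$ and $z_{t+1}$. It is therefore disjoint from the positive set of the other answer. Hence the intersection $I_j$ of the two positive sets is an arc that contains $z_j$ and $z_{j+1}$ and no other sorted instance.

Each union $I_1\cup\dots\cup I_j$ is an arc, and increasing $j$ extends it only at its forward end. So the sets
$$I_j\setminus(I_1\cup\dots\cup I_{j-1}),\qquad j=1,\dots,2k,$$
are consecutive nonempty arcs. The complement of their union is the last part. ∎

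**Lemma F.3 (Splitting an Arc).** Let $U$ be a part of an arc partition with at least $2k+1$ parts, and suppose that $|U|\ge2$. With $O(1)$ expected ERM calls, one can split $U$ into two arcs, in known order, each of size at most $3|U|/4$.

*Proof.* Label the other parts, each with a constant label. Going forward from $U$, start with $-1$, change the label exactly $2k-1$ times, and end with $+1$. Only one change remains. So the consistent concepts are exactly those that are positive on an initial segment of $U$ and negative on the rest of $U$.

Choose distinct $z,z'\in U$ uniformly at random, and add to the query each of their two opposite labelings in turn. One of the two queries is realizable, and its answer cuts $U$ between $z$ and $z'$.

Let $n=|U|$. At least $(n+1)/2$ instances have rank at least $n/4$ from both ends of $U$. With probability at least $1/4$, both $z$ and $z'$ are among them, and then both pieces have size at least $n/4$. Repeat until the returned split is balanced. ∎

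**Proof of Theorem 4.2, part 2.** Start with the partition of Lemma F.2, and number the positions around the cycle from the start of one part. From the sizes and order of the parts, the learner always knows which positions each part occupies.

Take as experts all labelings of the *positions* with at most $2k$ cyclic changes. Give each expert weight one.

In round $t$, let $U$ be the part containing $x_t$. Let $W_+$, $W_-$ and $W_0$ be the total weights of the experts that are positive throughout, negative throughout, and nonconstant on the positions of $U$. Predict $+1$ exactly when $W_+\ge W_-$. After a mistake:

1. Delete the experts that are constant on $U$ with the wrong label.
2. Halve the weights of the experts that are nonconstant on $U$.
3. If $|U|\ge2$, split $U$ using Lemma F.3.

After the update, the total weight is $\min\{W_+,W_-\}+W_0/2$. This is at most half of its previous value.

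The target's expert is never deleted. Its weight is halved only when one of its at most $2k$ changes lies inside the part being split. Each change lies inside a split part at most $\log_{4/3}T$ times. Comparing the target's weight with the total weight bounds the number of mistakes by
$$\log\left(2(T+1)^{2k}\right)+2k\log_{4/3}T=O(k\log T).$$
Each mistake causes $O(1)$ expected calls. Together with the initial partition, this gives $O(k^2+k\log T)$ expected calls. ∎
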